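# Layered Erasure and Gaussian Markov Wiretap Channels with Delayed State Feedback: Exact and Constant-Gap Regions for Unit Delay, Independent States, or Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite state Markov wiretap channel (FSM-WC), the receiver and the eavesdropper observe a Markov channel state, and the transmitter learns it $d\ge1$ steps late. Dai, Ma and Luo found the capacity-equivocation region of this model in the degraded case. This paper treats channels on which either party may have the stronger observation, depending on the state. We give new inner and outer bounds for all finite channels and all delays. The inner bound contains the earlier one.

Suppose further that $d=1$, or that the states are i.i.d., or that there are two states. Then the region of every layered erasure channel is given exactly by a linear program. Under the same condition, this program, optimized over power allocations, gives the region of every scalar Gaussian fading channel within 1.05 bits in rate and 1.84 bits in equivocation. The exact result can fail with three states and $d=2$. In a two-state example with memory $u$, the secrecy capacity is $1/(3-|u|^d)$, whereas the earlier bounds are $|u|^d/2$ and $1/2$.

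## I. Introduction

### A. The finite state Markov channel

A Markov state is a standard description of fading with memory. Viswanathan [2] found the point-to-point capacity when the receiver knows the state and reports it with a delay. His code multiplexes several code-books according to the latest reported state.

With two receivers, an outdated state has a second use: it tells the transmitter what each of them has heard. Heindlmaier and Saeedi Bidokhti [3] exploited both uses on erasure broadcast channels with memory. Tse and Yates [4] introduced the layered erasure channel as a model of fading, and used binary expansions to transfer its codes to Gaussian channels. Feedback on the layered erasure broadcast channel was studied in [5]. These works impose no secrecy constraint.

### B. The wiretap channel

The wiretap channel without feedback was solved by Wyner [6] and by Csiszár and Körner [7]. Ahlswede and Cai [8] extracted a key from secure output feedback. Dai and Luo [9] also used that feedback to form a description that helps the receiver decode.

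For memoryless channels with an arbitrary feedback signal, the best general lower bound known to us is due to Bassi, Piantanida and Shamai [10]. Czap, Prabhakaran, Fragouli and Diggavi [11] found the secrecy capacity of the memoryless single-layer erasure channel with public state feedback, a value that the bound of [10] does not reach. Secure degrees of freedom of multi-antenna channels with delayed state information were studied in [12].

Dai, Ma and Luo [1] introduced the FSM-WC with delayed feedback. For state feedback, their inner and outer bounds [1, Theorems 1 and 2] both have the form
$$0\le R_e\le R\le I(V;Y|S,\tilde S),\qquad R_e\le \big[I(V;Y|U,S,\tilde S)-I(V;Z|U,S,\tilde S)\big]^+,\tag{1.1}$$
where $S$ is the current state and $\tilde S$ the delayed one. In the inner bound, $(U,V,X)$ may depend on $\tilde S$. In the outer bound, it may also depend on $S$. They determine the region when $Z$ is a degraded version of $Y$, which excludes channels where the eavesdropper is sometimes the stronger party.

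### C. Contributions of this paper and organization

Several results use the following condition.

> **(C)** The delay is $d=1$, or the states are i.i.d., or there are two states.

- For every finite channel and every delay, we prove an inner bound and an outer bound (Theorems 1 and 2). The inner bound contains that of [1] and, for i.i.d. states, that of [10]. Both inclusions can be strict.
- Under (C), we determine the capacity-equivocation region of every layered erasure FSM-WC (Theorem 3). This extends the single-receiver result of [11] to many layers, Markov states and the whole region. The formula can fail for three states and $d=2$ (Proposition 1).
- Under (C), we determine the region of every scalar Gaussian fading FSM-WC within 1.05 bits in $R$ and 1.84 bits in $R_e$ (Theorem 4). The constants do not depend on the gains, the power or the chain.

Section II gives the model and the general bounds. Section III treats the two special cases, and Section IV concludes. The appendices contain the detailed proofs.

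## II. Basic Notations, Definitions and the General Bounds

*Basic notations:* Logarithms are binary, $[x]^+=\max\{x,0\}$, and $X^N=(X_1,\dots,X_N)$. Alphabets are finite except in the Gaussian case.

*Definitions of the model:*

- The states form a stationary, irreducible, aperiodic Markov chain on a finite set $\mathcal S$, with transition matrix $K$ and stationary law $\pi$. The delay is $d\ge1$. We write $\Sigma=(\tilde S,S)$ for a pair with law $\pi(\tilde s)K^d(\tilde s,s)$.
- Given the inputs and states, the output pairs $(Y_i,Z_i)$ are drawn independently from $P_{YZ|XS}$.
- The message $W$ is uniform on $\{1,\dots,M\}$. The input is $X_i=f_i(W,\Xi,S^{i-d})$, where $\Xi$ is private randomness. The message, $\Xi$ and the state process are independent.
- The receiver estimates $W$ from $(Y^N,S^N)$ with error probability $P_e$. The equivocation is $\Delta=\frac1NH(W|Z^N,S^N)$.
- A pair with $0\le R_e\le R$ is achievable if, for each $\epsilon>0$, there are arbitrarily long codes with $|\frac1N\log M-R|\le\epsilon$, $\Delta\ge R_e-\epsilon$ and $P_e\le\epsilon$.

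The achievable pairs form a closed set $\mathcal R$, and the secrecy capacity is $C_s=\max\{R:(R,R)\in\mathcal R\}$. Since only states are fed back, $\mathcal R$ depends on the channel only through $P_{Y|XS}$ and $P_{Z|XS}$.

***Main results on $\mathcal R$:***

**Theorem 1.** *For every finite channel and every $K$ and $d$, the region $\mathcal R$ contains all pairs with*
$$0\le R_e\le R\le A_1,\qquad R_e\le\big[\min\{A_1,A_2\}+A_3\big]^+,\tag{2.1}$$
*where*
$$\begin{aligned}
A_1&=I(V;Y|\Sigma)-I(T,G;X|V,Y,\Sigma),\\
A_2&=I(V;Y,T|U,\Sigma)-I(G;X|V,T,Y,\Sigma),\\
A_3&=I(G;X|V,T,Z,\Sigma)-I(V;Z,T|U,\Sigma).
\end{aligned}$$
*Here $U$ is a function of $V$, and the joint law is*
$$\pi(\tilde s)K^d(\tilde s,s)\,P(u,v,x|\tilde s)\,P_{YZ|XS}(y,z|x,s)\,P(t,g|v,x,\tilde s,s).\tag{2.2}$$

*Proof:* The code has three ingredients.

- Each block uses a superposition code $(U,V)$, multiplexed by the delayed state as in [1], [2]. When the states of the block arrive, the transmitter forms two descriptions of its signal, as in [10]. It concedes $T$ to the eavesdropper and uses $G$ for a key.
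- A hash of $T$ travels in the $U$ layer of the next block, and the receiver uses $T$ as an extra channel output, as in [9], [14]. If the eavesdropper has already heard $T$, this costs no secrecy. Forwarding overheard signals is an idea of [11]–[13]. Further reconciliation data travel in the protected $V$ layer, as in [15].
- A key extracted from a whole frame of blocks encrypts the next frame, following [8].

Appendix A contains the full proof. ∎

**Theorem 2.** *For every finite channel and every $K$ and $d$, the region $\mathcal R$ lies in the closure of the set of pairs with*
$$\begin{aligned}
0\le R_e\le R&\le I(V;Y|\Sigma'),\\
R_e&\le I(X;Y|Z,U,\Sigma'),\\
R_e&\le I(V;Y|\Sigma')-I(V;Z|U,\Sigma')+I(X;Y|Z,V,\Sigma').
\end{aligned}$$
*Here $\Sigma'=(\tilde S,S',S)$, $U$ is a function of $V$, and the joint law is*
$$\pi(\tilde s)K^{d-1}(\tilde s,s')K(s',s)\,P(x|\tilde s)\,P(u,v|x,\tilde s,s')\,P_{YZ|XS}(y,z|x,s).\tag{2.3}$$

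*Proof:* The argument has two steps.

- We bound the leakage from below by the eavesdropper's information about the input, less the information that both outputs carry about the input given the message. This is a general form of the balance between generated and consumed key in [11].
- We define $U$ and $V$ from past outputs only, so they depend on $S_i$ only through $S_{i-1}$.

Appendix B contains the full proof. ∎

**Remark 1.** The bounds relate to earlier ones as follows.

- Constant $T$ and $G$ turn (2.1) into the inner bound (1.1).
- Suppose $Z$ is a degraded version of $Y$ in every state, and take the physically degraded coupling. Theorem 2 gives $R\le I(X;Y|\Sigma)$ and $R_e\le I(X;Y|\Sigma)-I(X;Z|\Sigma)$. Theorem 1 attains this with $V=X$. Thus the degraded result of [1] is recovered for every $d$.
- For i.i.d. states, apply [10, Theorem 1] with feedback signal $S$ and outputs $(Y,S)$ and $(Z,S)$. Put
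$$A_0=\min\{A_1,I(V;Y|U,S)\},\qquad D=I(G;Y|V,T,S)-I(G;Z|V,T,S).$$
In our notation its two secrecy rates are
$$\min\{A_0,\ A_0-I(V;Z,T|U,S)+D\}\quad\text{and}\quad\min\{A_1,D\}.\tag{2.4}$$
Since $D=I(G;X|V,T,Z,S)-I(G;X|V,T,Y,S)$, the first rate satisfies (2.1). The second satisfies (2.1) with $U=V$.

## III. Capacity-Equivocation Regions for Two Special Cases

Both cases are described by one linear program. Let $\lambda_Y(\Sigma)$ and $\lambda_Z(\Sigma)$ be nonnegative *levels*. For $\tau>0$ define
$$\begin{aligned}
a(\tilde s,\tau)&=\Pr\{\tau\le\lambda_Y\mid\tilde S=\tilde s\},\\
b(\tilde s,\tau)&=\Pr\{\tau\le\lambda_Z\mid\tilde S=\tilde s\},\\
e(\tilde s,\tau)&=\Pr\{\lambda_Z<\tau\le\lambda_Y\mid\tilde S=\tilde s\}.
\end{aligned}$$
These are the probabilities that level $\tau$ reaches the receiver, the eavesdropper, and the receiver alone. Write $\langle f\rangle=\sum_{\tilde s}\pi(\tilde s)\int_0^\infty f(\tilde s,\tau)\,d\tau$.

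An *allocation* is a triple of nonnegative measurable functions $\alpha,\beta,\rho$ of $(\tilde s,\tau)$ with sum 1. They are the shares given to random bits, to fresh ciphertext, and to forwarding overheard bits, respectively. Put
$$F_1=\langle a(\beta+\rho)\rangle,\qquad F_2=\langle e(\alpha+\beta)\rangle,\qquad F_3=F_1+\langle e\alpha-b\beta\rangle,\tag{3.1}$$
$$\mathcal L(\lambda_Y,\lambda_Z)=\bigcup_{\alpha,\beta,\rho}\big\{(R,R_e):\ 0\le R_e\le R\le F_1,\ \ R_e\le\min\{F_2,F_3\}\big\}.\tag{3.2}$$
Only the averages of the allocation between consecutive level values matter, so (3.2) is a finite linear program.

### A. The layered erasure case

The input is a string of $Q$ bits. In state $s$, the receiver sees the first $\lambda_Y(s)$ bits and the eavesdropper sees the first $\lambda_Z(s)$ bits. The functions $\lambda_Y,\lambda_Z:\mathcal S\to\{0,\dots,Q\}$ are arbitrary.

**Theorem 3.** *For a layered erasure channel, $\mathcal R\supseteq\mathcal L(\lambda_Y,\lambda_Z)$ for all $K$ and $d$. Under (C),*
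$$\mathcal R=\mathcal L(\lambda_Y,\lambda_Z),\qquad C_s=\max_{\alpha,\beta,\rho}\min\{F_1,F_2,F_3\}.$$

*Proof:* The converse part is in Appendix C and the direct part is in Appendix D. ∎

**Proposition 1.** *There is a layered erasure channel with $Q=1$, three states and $d=2$ for which $C_s>\max_{\alpha,\beta,\rho}\min\{F_1,F_2,F_3\}$.*

*Proof:* See Appendix E. ∎

**Remark 2.**

- Here $Y^{i-d}$ is a function of $(X^{i-d},S^{i-d})$. Theorem 3 therefore also holds in the second model of [1], where outputs are fed back too.
- A code for delay $d$ is also a code for delay 1. So without (C), $\mathcal R$ lies between the regions (3.2) computed from $K^d$ and from $K$.
- For $Q=1$, i.i.d. states and $e>0$, the program gives $C_s=ae(b+e)/(e(b+e)+ab)$. With independent erasures this is the value in [11], where only the receiver's erasures need to be fed back.

***A two-state example and numerical results***

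Let $Q=1$. The bit reaches only the receiver in state 1 and only the eavesdropper in state 2. Let $K(1,1)=K(2,2)=(1+u)/2$ with $|u|<1$. Then, for every $d$,
$$C_s=\frac1{3-|u|^d}.\tag{3.3}$$

To see this, put $p=(1+|u|^d)/2$ and $q=1-p$. The two delayed states give $(a,e,b)=(p,p,q)$ and $(q,q,p)$. Indexing the shares in this order,
$$1-2F_1=p\alpha_1+q\alpha_2,\qquad1-2F_2=p\rho_1+q\rho_2,\qquad1-2F_3=q\beta_1+p\beta_2.$$
Their average with weights $(q,q,p)/(1+q)$ is at least $(pq+q^2)/(1+q)=q/(1+q)$. All three equal this value when $\alpha_1=\rho_1=q/(2+2q)$ and $\alpha_2=\rho_2=1/2$. Hence $C_s=1/(2+2q)$, which is (3.3).

In the inner bound (1.1), the difference of informations is $\sum_{\tilde s}\pi(\tilde s)(a-b)I(V;X|U,\tilde S=\tilde s)$. That bound therefore gives the secrecy rate $|u|^d/2$. The outer bound (1.1) gives $1/2$, by taking $V=X$ uniform in state 1 and constant in state 2. For $u=0.9$ the values are:

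| Delay $d$ | 1 | 5 | 20 | $\to\infty$ |
|---|---|---|---|---|
| Inner bound of [1] | 0.450 | 0.295 | 0.061 | 0 |
| Secrecy capacity | 0.476 | 0.415 | 0.347 | 0.333 |
| Outer bound of [1] | 0.500 | 0.500 | 0.500 | 0.500 |

For $u=0$ we can also compare with [10]. Here $I(V;Y|U,S)=I(V;Z|U,S)$, so both rates in (2.4) are at most $\min\{A_1,D\}$. Moreover $A_1\le\frac12(1-H(X|V))$ and $D\le\frac12H(X|V)$. Those rates are thus at most $1/4$, while $C_s=1/3$.

### B. The Gaussian fading case

Consider the real channel
$$Y_i=\sqrt{\gamma_Y(S_i)}\,X_i+N_{Y,i},\qquad Z_i=\sqrt{\gamma_Z(S_i)}\,X_i+N_{Z,i}.\tag{3.4}$$
Each noise sequence is i.i.d. standard Gaussian, and the inputs satisfy $\frac1N\sum_iE[X_i^2]\le P_0$, where $P_0>0$. The gains $\gamma_Y,\gamma_Z\ge0$ are arbitrary functions of the state. State-dependent noise variances can be absorbed into them.

For powers $P(\tilde s)\ge0$ with $\sum_{\tilde s}\pi(\tilde s)P(\tilde s)\le P_0$, define the levels
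$$\lambda_Y=\tfrac12\log\big(1+\gamma_Y(s)P(\tilde s)\big),\qquad\lambda_Z=\tfrac12\log\big(1+\gamma_Z(s)P(\tilde s)\big).\tag{3.5}$$
Let $\mathcal L^{(g)}$ be the union of $\mathcal L(\lambda_Y,\lambda_Z)$ over these powers, and let $\bar C=\max\{R:(R,R)\in\mathcal L^{(g)}\}$.

**Theorem 4.** *For the channel (3.4) with delayed state feedback, and for all $K$ and $d$,*
$$(R,R_e)\in\mathcal L^{(g)}\ \Longrightarrow\ \big([R-1.05]^+,\,[R_e-1.84]^+\big)\in\mathcal R.$$
*Under (C), moreover, $\mathcal R\subseteq\mathcal L^{(g)}$ and $\bar C-1.84\le C_s\le\bar C$.*

*Proof:* The converse part is in Appendix C and the direct part is in Appendix D. ∎

***Comparison with the earlier inner bound***

Take the chain of the two-state example, with $(\gamma_Y,\gamma_Z)=(1,0)$ in state 1 and $(0,1)$ in state 2. Equal powers and (3.3) give
$$C_s\ge\frac{\log(1+P_0)}{2(3-|u|^d)}-1.84.$$
The secrecy rate of the inner bound (1.1) is at most $\frac{|u|^d}{4}\log(1+2P_0)$. Since $1/(3-x)>x/2$ for $0\le x<1$, the improvement is unbounded as $P_0\to\infty$.

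## IV. Conclusions

On a non-degraded FSM-WC, the delayed state lets the transmitter generate a key and forward overheard signals, in addition to predicting the channel. Under (C), these uses together are optimal for layered erasure channels and within a constant gap for scalar Gaussian fading channels. Outside (C), coding against the correlation inside the delay window can give a further gain. We have not determined the region in that case, or for general non-degraded channels.

## Appendix A: Proof of Theorem 1

### A. Definitions

In this appendix, all single-letter information quantities are conditioned on $\Sigma$, which is not shown. We use typical sets and the conditional typicality, joint typicality and covering lemmas of [17, Chapters 2 and 3]. The typicality parameters are so small that each exponent quoted below is accurate to less than $\delta$. Integer rounding is ignored.

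Since $\mathcal R$ is closed and contains $(0,0)$, we may assume $0\le R\le R_c<A_1$ for some $R_c$. Fix $0<\delta<(A_1-R_c)/3$ and set
$$\begin{aligned}
R_T&=I(T;V,X|U)+\delta,&R_G&=I(G;X|V,T)+\delta,\\
R_p&=[R_c-A_2]^++3\delta,&R_\ell&=R_G+\delta,\\
R_m&=R_p+R_\ell+R_c+R_T+R_G.
\end{aligned}$$
The indices $m,\ell,c,p,r,r'$ take $2^{nR_m},2^{nR_\ell},2^{nR_c},2^{nR_p},2^{nR_T},2^{nR_G}$ values, respectively. Write $\omega=(m,\ell,c,r,r')$.

The transmission consists of $L$ frames. A frame has $B$ blocks of length $n$ and one closing block. Every block is preceded by $d$ idle uses, so all states of earlier blocks are known when it starts. Let $\boldsymbol\sigma$ be the sequence of pairs $(S_{i-d},S_i)$ in a block, and let $\mathbf S$ be the entire state sequence.

### B. Construction of the code-books

The following objects are drawn independently for each of the $B$ blocks of each frame.

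- For each position $i$ and each $\tilde s$, draw $u_i(m;\tilde s)$ from $P(u|\tilde s)$. Then draw $v_i(m,\ell,c;\tilde s)$ from $P(v|u_i(m;\tilde s),\tilde s)$. Selecting the actual delayed state at each position gives sequences $\mathbf u(m)$ and $\mathbf v(m,\ell,c)$.
- For each possible $\boldsymbol\sigma$, draw $\mathbf t(m,r)$ letter by letter from $P_{T|U\Sigma}$ given $\mathbf u(m)$. Draw $\mathbf g(\omega)$ from $P_{G|VT\Sigma}$ given $\mathbf v(m,\ell,c)$ and $\mathbf t(m,r)$.
- Draw uniformly random functions $p(\omega)$, $\ell^+(\omega)$ and $m^+(m,r,p)$, with the ranges of $p$, $\ell$ and $m$.

The closing block uses a random code-book for pairs $(m,\ell)$, drawn from $P(v|\tilde s)$ in the same multiplexed way. Its length is $n'=2n(R_m+R_\ell)/I(V;Y)$, which is finite because $I(V;Y)\ge A_1>0$.

Each frame also has a uniformly random function $\phi$ mapping $B$-tuples of indices $\omega$ to strings of $\nu$ bits, where
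$$\nu=nB\min\{R,[h]^+\},\qquad h=\min\{R_c,A_2\}+A_3-7\delta-R_\ell/B.$$
Let $\mathcal C$ denote all these objects. They are public.

### C. Encoding scheme

A frame carries a payload $(c_1,\dots,c_B)$ and starts with $m_1=\ell_1=1$. In block $j$, the transmitter passes $\mathbf v(m_j,\ell_j,c_j)$ through $P(x|v,\tilde s)$ to obtain $\mathbf x_j$. This requires only delayed states.

When $\boldsymbol\sigma$ is known, it takes the first $r_j$ for which $(\boldsymbol\sigma,\mathbf v,\mathbf x_j,\mathbf t)$ is typical. It then takes the first $r_j'$ for which $(\boldsymbol\sigma,\mathbf v,\mathbf x_j,\mathbf t,\mathbf g)$ is typical. If a search fails, the index is 1. This defines $\omega_j$, and we put
$$p_j=p(\omega_j),\qquad\ell_{j+1}=\ell^+(\omega_j),\qquad m_{j+1}=m^+(m_j,r_j,p_j).$$
The closing block sends $(m_{B+1},\ell_{B+1})$. The key of the frame is $\kappa=\phi(\Omega)$, where $\Omega=(\omega_1,\dots,\omega_B)$.

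The message is $W=(W_2,\dots,W_L)$, with $nBR$ bits in each part. The first payload is uniformly random. For $f\ge2$, the payload of frame $f$ is $W_f\oplus\kappa_{f-1}$, with the key padded by zeros, followed by fresh uniform bits.

Each payload is uniform and independent of earlier frames. Hence the frames are independent given $(\mathbf S,\mathcal C)$, and the law of $(\Omega,\text{outputs})$ in a frame does not depend on the functions $\phi$.

### D. Decoding scheme

Let $\mathcal E$ be the event that the true $(\boldsymbol\sigma,\mathbf v,\mathbf x,\mathbf t,\mathbf g,\mathbf y,\mathbf z)$ is typical in all $B$ blocks of a frame. By the ergodic theorem, $\boldsymbol\sigma$ is typical with probability tending to 1. The same then holds for $(\boldsymbol\sigma,\mathbf v,\mathbf x)$. The two searches succeed by the covering lemma and the choice of $R_T$ and $R_G$. They do not involve the channel noise, so the conditional typicality lemma applies to $(\mathbf y,\mathbf z)$. Thus $\Pr(\mathcal E)\to1$.

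The closing block has rate $I(V;Y)/2$ and is decoded with vanishing error probability. The receiver then works backwards. Knowing $(m_{j+1},\ell_{j+1})$, it looks for the unique $\omega$ such that $(\boldsymbol\sigma,\mathbf v,\mathbf t,\mathbf g,\mathbf y_j)$ is typical and
$$\ell^+(\omega)=\ell_{j+1},\qquad m^+(m,r,p(\omega))=m_{j+1}.$$
The hash functions of block $j$ are independent of $\omega_j$ and of the list of typical candidates. We bound the expected number of wrong candidates that pass all tests.

1. *Candidates with $m\ne m_j$.* Their code words are independent of $\mathbf y_j$ given $\boldsymbol\sigma$. Applying the joint typicality lemma to $\mathbf v$, $\mathbf t$ and $\mathbf g$ in turn, each is typical with probability at most
$$2^{-n(I(V;Y)+I(T;V,Y|U)+I(G;Y|V,T)-\delta)}.$$
It passes the hash tests with probability $2^{-n(R_m+R_\ell)}$. The chain $(T,G)-(V,X)-Y$ gives
$$\begin{aligned}
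I(T;V,X|U)-I(T;V,Y|U)&=I(T;X|V,Y),\\
I(G;X|V,T)-I(G;Y|V,T)&=I(G;X|V,T,Y).
\end{aligned}$$
The expected number is therefore at most $2^{n(R_c-A_1+3\delta)}$.

2. *Candidates with $m=m_j$ and $r\ne r_j$.* There are at most $2^{n(R_m-R_p)}$ of them. Each passes the $m^+$ test with probability $2^{-nR_m}$.

3. *Candidates with $(m,r)=(m_j,r_j)$ and $(\ell,c)\ne(\ell_j,c_j)$.* Their $\mathbf v$ is independent of $(\mathbf t(m_j,r_j),\mathbf y_j)$ given $(\mathbf u(m_j),\boldsymbol\sigma)$. Each is typical with probability at most $2^{-n(I(V;Y,T|U)+I(G;Y|V,T)-\delta)}$. It passes the hash tests with probability at most $2^{-nR_\ell}(2^{-nR_p}+2^{-nR_m})$. The expected number is at most $2\cdot2^{n(R_c-A_2+2\delta-R_p)}$.

4. *Candidates in which only $r'$ is wrong.* There are at most $2^{nR_G}$ of them. Each passes the $\ell^+$ test with probability $2^{-nR_\ell}$.

All four expectations vanish. So, with probability tending to 1, the receiver recovers every $\Omega$, hence every key and the message.

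### E. Equivocation analysis

*The key of one frame.* Give the eavesdropper
$$\Gamma=\big((r_j,p_j,\mathbf z_j)_{j\le B},\ \ell_{B+1}\big).$$
This determines $m_1,\dots,m_{B+1}$. The outputs in the idle uses and the closing block can thus be simulated from $(\Gamma,\mathbf S,\mathcal C)$.

Fix $(\mathbf S,\mathcal C)$. Let $P$ be the probability mass function of $(\Omega,\Gamma)$. Let $P_{\mathcal E}\le P$ give the probability of each value jointly with $\mathcal E$.

Given the earlier blocks, $c_j$ is uniform and $(\mathbf x_j,\mathbf z_j)$ is drawn from the product of $P_{XZ|V\Sigma}$. A value of $(\Omega,\Gamma)$ fixes $\mathbf v,\mathbf t,\mathbf g,\mathbf z$ in every block. Summing over the inputs typical with them gives
$$P_{\mathcal E}\le2^{-nB(R_c+H(X,Z|V)-H(X|V,T,G,Z)-\delta)}.\tag{A1}$$

The indices $(r_j,p_j)_{j\le B}$ determine $\mathbf u$ and $\mathbf t$ in every block. On $\mathcal E$, each $\mathbf z_j$ is typical with them. So on $\mathcal E$ the number of possible values of $\Gamma$ is at most
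$$M_\Gamma=2^{nR_\ell+nB(R_T+R_p+H(Z|U,T)+\delta)}.\tag{A2}$$

The event $P(\Omega,\Gamma)>2P_{\mathcal E}(\Omega,\Gamma)$ has probability at most $2\Pr(\mathcal E^c)$, because $P<2(P-P_{\mathcal E})$ there. The event that $\mathcal E$ holds and $P(\Gamma)<2\cdot2^{-nB\delta}/M_\Gamma$ has probability at most $2\cdot2^{-nB\delta}$. Next,
$$\begin{aligned}
H(X,Z|V)-H(X|V,T,G,Z)&=H(Z,T|V)-H(T|V,X)+I(G;X|V,T,Z),\\
I(T;V,X|U)+H(Z|U,T)&=H(Z,T|U)-H(T|V,X).
\end{aligned}$$
The first line minus the second is $A_3$. On $\mathcal E$ and outside the two exceptional events, (A1) and (A2) therefore give $P(\Omega|\Gamma)\le2^{-nBh}$. Averaged over $(\mathbf S,\mathcal C)$, this inequality fails with a probability $\eta_n\to0$.

We now use privacy amplification [18]. Given $(\Omega,\Gamma)$, the conditional probability of the key value $\phi(\Omega)$ given $\Gamma$ has mean at most $P(\Omega|\Gamma)+2^{-\nu}$ over $\phi$. By Jensen's inequality,
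$$H(\kappa|\Gamma,\mathbf S,\mathcal C)\ge-E\log\big(P(\Omega|\Gamma)+2^{-\nu}\big)\ge(1-\eta_n)\nu-1.\tag{A3}$$

*The whole message.* Let $\Phi_f$ denote the payload, indices, inputs and outputs of frame $f$. The variables $\Phi_{f+1},\dots,\Phi_L$ determine $W_{f+2},\dots,W_L$. Given $\Phi_{f+1}$, the variables $W_{f+1}$ and $\kappa_f$ determine each other. The chain rule and the independence of frames give, for each value of $\mathcal C$,
$$\begin{aligned}
H(W|Z^N,\mathbf S)&\ge\sum_{f=1}^{L-1}H(W_{f+1}|\Phi_{f+1},\dots,\Phi_L,\Gamma_1,\dots,\Gamma_L,\mathbf S)\\
&=\sum_{f=1}^{L-1}H(\kappa_f|\Gamma_f,\mathbf S).
\end{aligned}$$

The quantities $P_e$, $\Pr(\mathcal E^c)$ and $(\nu-H(\kappa_f|\Gamma_f,\mathbf S))/n$ are nonnegative and have vanishing means over $\mathcal C$. Some sequence of fixed codes therefore makes them all vanish.

The total length is $N=L(B(n+d)+d+n')$. Let $n\to\infty$, then $B,L\to\infty$, then $\delta\to0$, and finally $R_c\to A_1$. The rate tends to $R$. The limiting equivocation is at least $\min\{R,[\min\{A_1,A_2\}+A_3]^+\}$. This proves Theorem 1.

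### F. Input costs and real outputs

Appendix D needs two extensions for a finite input alphabet.

First, suppose the letters have costs, with mean under (2.2) strictly below $P_0$. On $\mathcal E$, every block has average cost close to that mean. The other channel uses form a fraction $O(1/B)+o(1)$. The selected codes therefore meet the constraint $P_0$ for large $B$ and $n$.

Second, suppose $Y$ and $Z$ are real. Apply the theorem to quantized outputs $[Y]$ and $[Z]$, using increasingly fine finite partitions that generate the Borel sets. The values of $A_1,A_2,A_3$ converge to the unquantized ones. Restoring the eavesdropper's true output lowers $N\Delta$ by
$$I(W;Z^N|[Z]^N,\mathbf S)\le I(X^N;Z^N|[Z]^N,\mathbf S)\le N\max_{s,P_X}I(X;Z|[Z],S=s).$$
The functions being maximized are continuous in $P_X$ and decrease pointwise to zero. By Dini's theorem the maximum tends to zero, so (2.1) remains achievable. ∎

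## Appendix B: Proof of Theorem 2

Extend the stationary chain back to time $1-d$. From here on, $S^i=(S_{1-d},\dots,S_i)$ and $\mathbf S=S^N$. The added states are independent of the code's variables given $S_1,\dots,S_N$, so they do not change $\Delta$.

Given $\mathbf S$, we have $W-X^N-(Y^N,Z^N)$, and the channel is a product channel without feedback. Let $\epsilon_N=(1+P_e\log M)/N$. Then
$$\log M\le I(W;Y^N|\mathbf S)+N\epsilon_N,\tag{B1}$$
$$N\Delta\le I(X^N;Y^N,Z^N|\mathbf S)-I(X^N;Z^N|\mathbf S)+N\epsilon_N,\tag{B2}$$
$$N\Delta\le I(W;Y^N|\mathbf S)-I(X^N;Z^N|\mathbf S)+I(X^N;Y^N,Z^N|W,\mathbf S)+N\epsilon_N.\tag{B3}$$
Here (B1) is Fano's inequality. For (B2), use
$$N\Delta\le I(W;Y^N|Z^N,\mathbf S)+N\epsilon_N\le I(X^N;Y^N|Z^N,\mathbf S)+N\epsilon_N.$$
For (B3), write
$$N\Delta=\log M-I(X^N;Z^N|\mathbf S)+I(X^N;Z^N|W,\mathbf S),$$
apply (B1), and enlarge the last term.

Put $U_i=(Y^{i-1},Z^{i-1},S^{i-1})$ and $V_i=(W,U_i)$. Given $S^i$, the later states are independent of $(W,X^i,Y^i,Z^i)$. The chain rule and the memorylessness of the channel give
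$$\begin{aligned}
I(W;Y^N|\mathbf S)&\le\sum_iI(V_i;Y_i|S_{i-d},S_{i-1},S_i),\\
I(X^N;Y^N,Z^N|\mathbf S)&=\sum_iI(X_i;Y_i,Z_i|U_i,S_i),\\
I(X^N;Y^N,Z^N|W,\mathbf S)&=\sum_iI(X_i;Y_i,Z_i|V_i,S_i),\\
I(X^N;Z^N|\mathbf S)&=\sum_iI(X_i;Z_i|Z^{i-1},S^i)\ge\sum_iI(X_i;Z_i|U_i,S_i).
\end{aligned}$$

Let $J$ be an independent uniform time index. Set $U=(U_J,J)$, $V=(V_J,J)$, $(X,Y,Z)=(X_J,Y_J,Z_J)$ and $\Sigma'=(S_{J-d},S_{J-1},S_J)$. The input $X$ is independent of $(S',S)$ given $\tilde S$, and $S$ is independent of $(U,V,X,\tilde S)$ given $S'$. Thus the law has the form (2.3).

Substitute the four relations into (B1)–(B3), and use
$$I(X;Y,Z|V,\Sigma')-I(X;Z|U,\Sigma')=I(X;Y|Z,V,\Sigma')-I(V;Z|U,\Sigma').$$
Letting $\epsilon_N\to0$ completes the proof. ∎

## Appendix C: Converse Parts of Theorems 3 and 4

### A. A common form of the two channels

In both cases, a state-independent channel produces components $O_1,\dots,O_Q$ that are independent given $X$. The receiver sees the first $q_Y(S)$ components and the eavesdropper sees the first $q_Z(S)$.

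In the layered case, the components are the input bits. In the Gaussian case, let $0=\gamma_0<\gamma_1<\dots<\gamma_Q$ list zero and all the gains, and put
$$O_q=\sqrt{\gamma_q-\gamma_{q-1}}\,X+N_q$$
with independent standard Gaussian noises. A sufficient statistic of the first $q$ components has the form $\sqrt{\gamma_q}X+N$. Since only the marginal channels matter, this representation has the same region as (3.4).

Write $O_{<q}$ for the first $q-1$ components. Then
$$I(X;O_q|O_{<q})\le w_q(E[X^2]),\qquad w_q(P)=\tfrac12\log\frac{1+\gamma_qP}{1+\gamma_{q-1}P}.\tag{C1}$$
Indeed, with $P=E[X^2]$, a linear estimate of $X$ from $O_{<q}$ has mean square error $P/(1+\gamma_{q-1}P)$, and a Gaussian maximizes entropy for a given second moment. The function $w_q$ is concave. In the layered case, read $w_q\equiv1$ throughout and ignore powers.

Fix a code, and define
$$P(\tilde s)=\frac1N\sum_iE[X_i^2|S_{i-d}=\tilde s],\qquad\bar w_q(\tilde s)=w_q(P(\tilde s)).$$
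These powers are admissible. Their levels satisfy $\lambda_Y=\sum_{q\le q_Y(s)}\bar w_q(\tilde s)$, and likewise for $\lambda_Z$. The variable $E[X_i^2|\mathbf S]$ is a function of $S^{i-d}$. The Markov property and Jensen's inequality therefore give, for each $\mathcal A\subseteq\mathcal S$,
$$\sum_iE\Big[1\{S_i\in\mathcal A\}\,w_q(E[X_i^2|\mathbf S])\Big]\le N\,E\big[1\{S\in\mathcal A\}\,\bar w_q(\tilde S)\big].\tag{C2}$$

Let $O_{q,i}$ be component $q$ at time $i$. Given $(X^N,\mathbf S)$, all components are independent of each other and of $W$. This yields a rule that we use repeatedly.

> **(M)** Conditioning on $W$, or on further components, cannot increase the information that a given set of components carries about the input.

By the chain rule, (M), (C1) and (C2),
$$I(X^N;Y^N|\mathbf S)\le N\,E[\lambda_Y]=N\langle a\rangle.\tag{C3}$$

### B. Extracting an allocation from the code

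Let $q_*=\max\{q_Y,q_Z\}$. Discard components that are never seen, so that $Q=\max_sq_*(s)$. For a function $\iota$ of the state, let $O[\iota]$ consist of the first $\iota(S_i)$ components at each time $i$.

**Lemma 1.** *Under (C), there are numbers $0\le\theta_q^W(\tilde s)\le\theta_q^\emptyset(\tilde s)\le\bar w_q(\tilde s)$ such that, for $W'\in\{\emptyset,W\}$ and $\iota\in\{q_Y,q_Z,q_*\}$,*
$$I(X^N;O[\iota]\,|\,W',\mathbf S)\ge N\,E\sum_{q\le\iota(S)}\theta_q^{W'}(\tilde S),\tag{C4}$$
*with equality for $\iota=q_*$.*

*Proof:* If $d=1$ or the states are i.i.d., put $m=Q$. Otherwise there are two states, and we put $m=\min_sq_*(s)$. Let $\bar O_i$ consist of the first $\min\{m,q_*(S_i)\}$ components at time $i$, and let $\iota'=\min\{\iota,m\}$.

*Components $q\le m$.* Define
$$\varphi_{q,i}^{W'}(\mathbf s)=I(X_i;O_{q,i}\,|\,O_{<q,i},\bar O^{i-1},W',\mathbf S=\mathbf s).$$
Given $\mathbf S$, the law of $W$ and of all inputs and components up to time $i$ depends only on $S^{i-d}$. The selection of components in $\bar O^{i-1}$ depends only on $S^{i-1}$. For the two-state choice of $m$, it does not depend on the states at all.

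Thus $\varphi_{q,i}^{W'}$ is a function of $S^{i-1}$ in the first two cases, and of $S^{i-d}$ in the third. In each case it is independent of $S_i$ given $S_{i-d}$. Put
$$\theta_q^{W'}(\tilde s)=\frac1N\sum_iE[\varphi_{q,i}^{W'}|S_{i-d}=\tilde s].$$
The required ordering follows from (M), (C1) and Jensen's inequality.

Expand the information in $O[\iota']$ first in time and then in components. The part of $O[\iota']$ before time $i$ is contained in $\bar O^{i-1}$. By (M) and the independence just shown,
$$I(X^N;O[\iota']\,|\,W',\mathbf S)\ge\sum_iE\sum_{q\le\iota'(S_i)}\varphi_{q,i}^{W'}=N\,E\sum_{q\le\iota'(S)}\theta_q^{W'}(\tilde S).\tag{C5}$$
Equality holds for $\iota=q_*$. This finishes the proof if $m=Q$.

*Components $q>m$.* Now there are two states, and these components are seen in only one of them, say $s_1$. Let $\mathcal T=\{i:S_i=s_1\}$ and
$$\psi_q^{W'}=I\big(X^N;(O_{q,i})_{i\in\mathcal T}\,\big|\,(O_{<q,i})_{i\in\mathcal T},\bar O^N,W',\mathbf S\big).$$
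By (M), (C1) and (C2),
$$0\le\psi_q^W\le\psi_q^\emptyset\le\Psi_q:=N\,E\big[1\{S=s_1\}\bar w_q(\tilde S)\big].$$
Put $\theta_q^{W'}(\tilde s)=\bar w_q(\tilde s)\,\psi_q^{W'}/\Psi_q$, with $0/0=0$. These numbers are ordered as required. Since $O[\iota']$ is contained in $\bar O^N$, rule (M) gives
$$\begin{aligned}
I(X^N;O[\iota]\,|\,O[\iota'],W',\mathbf S)&\ge I(X^N;O[\iota]\,|\,\bar O^N,W',\mathbf S)\\
&=\sum_{m<q\le\iota(s_1)}\psi_q^{W'}=N\,E\sum_{m<q\le\iota(S)}\theta_q^{W'}(\tilde S).
\end{aligned}$$
Equality again holds for $\iota=q_*$. Adding (C5) proves the lemma. ∎

For each $\tilde s$, divide the level axis into consecutive intervals of lengths $\bar w_q(\tilde s)$. On interval $q$, put
$$\alpha=\theta_q^W/\bar w_q,\qquad\beta=(\theta_q^\emptyset-\theta_q^W)/\bar w_q,\qquad\rho=1-\alpha-\beta.$$
A level reaches at least one party with probability $b+e$. Lemma 1 therefore gives
$$\begin{aligned}
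I(X^N;Y^N|W,\mathbf S)&\ge N\langle a\alpha\rangle,\\
I(X^N;Z^N|\mathbf S)&\ge N\langle b(\alpha+\beta)\rangle,\\
I(X^N;Y^N,Z^N|W,\mathbf S)&=N\langle(b+e)\alpha\rangle,\\
I(X^N;Y^N,Z^N|\mathbf S)&=N\langle(b+e)(\alpha+\beta)\rangle.
\end{aligned}$$
The first line and (C3) give $I(W;Y^N|\mathbf S)\le NF_1$.

Inequalities (B1)–(B3) also hold for the Gaussian channel, because all their terms are finite. They now read
$$\tfrac1N\log M\le F_1+\epsilon_N,\qquad\Delta\le F_2+\epsilon_N,\qquad\Delta\le F_3+\epsilon_N.$$
The powers and the finitely many shares range over a compact set, on which $F_1,F_2,F_3$ are continuous. Passing to a convergent subsequence of codes proves both converses. ∎

## Appendix D: Direct Parts of Theorems 3 and 4

### A. Choice of the auxiliary variables

**Lemma 2.** *Let $X$ consist of $Q$ independent uniform bits, independent of $\Sigma$, possibly together with the label $\tilde S$. Let $n_Y(\Sigma)$ and $n_Z(\Sigma)$ be integers in $\{0,\dots,Q\}$. Let $D_Y$ and $D_Z$ be the first $n_Y$ and $n_Z$ bits, and put*
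$$\epsilon_Y=H(D_Y|Y,\Sigma),\qquad\epsilon_Z=I(X;Z|D_Z,\Sigma).$$
*For every allocation, there is a law (2.2) with*
$$A_1\ge F_1-\epsilon_Y,\qquad\min\{A_1,A_2\}+A_3\ge\min\{F_2,F_3\}-\epsilon_Y-\epsilon_Z,$$
*where $F_1,F_2,F_3$ are computed at the levels $(n_Y,n_Z)$.*

*Proof:* Given $\tilde S=\tilde s$, mark position $q$ as *random*, *fresh* or *forwarded*. The probabilities are the integrals of $\alpha$, $\beta$ and $\rho$ over $(q-1,q]$. The marks are independent of the bits and of $S$ given $\tilde S$. Choose the variables as follows.

- $U$ consists of all marks and the forwarded bits.
- $V$ consists of $U$ and the fresh bits.
- $T$ consists of the fresh bits in positions $q\le n_Z$.
- $G$ consists of the random bits in positions $n_Z<q\le n_Y$.

Condition on $\Sigma$ throughout. Then $T$ is a function of $V$, and also of $(U,D_Z)$. Likewise, $G$ is a function of $(V,D_Y)$. Counting bits gives
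$$\begin{aligned}
I(V;D_Y)&=F_1,&I(V;D_Y,T|U)&=\langle(b+e)\beta\rangle,\\
I(V;D_Z|U)&=\langle b\beta\rangle,&H(G|V,D_Z)&=\langle e\alpha\rangle.
\end{aligned}$$
The terms subtracted in $A_1$ and $A_2$ both equal $H(G|V,Y)\le H(D_Y|V,Y)$. Hence
$$\begin{aligned}
A_1&\ge I(V;D_Y)-I(V;D_Y|Y)-H(D_Y|V,Y)=F_1-\epsilon_Y,\\
A_2&\ge I(V;D_Y,T|U)-I(V;D_Y|Y,T,U)-H(D_Y|V,Y)\\
&=\langle(b+e)\beta\rangle-H(D_Y|Y,T,U)\ge\langle(b+e)\beta\rangle-\epsilon_Y,\\
A_3&\ge H(G|V,D_Z,Z)-I(V;D_Z,Z|U)\\
&=\langle e\alpha-b\beta\rangle-I(V,G;Z|U,D_Z)\ge\langle e\alpha-b\beta\rangle-\epsilon_Z.
\end{aligned}$$
The last step uses the chain $(U,V,G)-X-Z$. Adding the bound on $A_3$ to each of the other two proves the lemma. ∎

For a layered erasure channel, take $n_Y=\lambda_Y$ and $n_Z=\lambda_Z$. Then $\epsilon_Y=\epsilon_Z=0$, and Theorem 1 gives the direct part of Theorem 3.

### B. The Gaussian channel

We use binary expansion signaling, as in [4]. Fix admissible powers and an allocation. By continuity of the $F_j$ and closedness of $\mathcal R$, we may assume that the power constraint is strict.

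Let $n_Y$ and $n_Z$ be nearest integers to the levels (3.5), and let $Q$ be at least their maximum. Transmit the letter $(\tilde s,x_1,\dots,x_Q)$ as
$$\hat X=\sqrt{12P(\tilde s)}\Big(\sum_{q\le Q}2^{-q}x_q+2^{-Q}\xi-\tfrac12\Big),$$
where $\xi$ is a fresh uniform variable on $[0,1]$. This is a channel with a finite input alphabet, so Appendix A.F applies. Given $\Sigma$, the signal $\hat X$ is uniform with variance $P(\tilde s)$. Given also the first $n$ bits, its variance is $4^{-n}P(\tilde s)$.

Fix a value of $\Sigma$, and let $c_0=\frac12\log\frac{\pi e}{6}<0.2547$. The Gaussian upper bound on entropy gives
$$I(\hat X;Y|D_Y)\le\tfrac12\log(1+4^{\lambda_Y-n_Y}),\qquad I(X;Z|D_Z)\le\tfrac12\log(1+4^{\lambda_Z-n_Z}).$$
The entropy power inequality gives
$$I(\hat X;Y)\ge\tfrac12\log\big(1+4^{-c_0}\gamma_Y(s)P(\tilde s)\big)\ge\lambda_Y-c_0.$$
It follows that
$$H(D_Y|Y)=n_Y-I(\hat X;Y)+I(\hat X;Y|D_Y)\le c_0+\tfrac12\log(1+4^{n_Y-\lambda_Y}).$$

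For $|x|\le\frac12$ we have $[x]^++\frac12\log(1+4^{-x})=\frac12\log(1+4^{|x|})\le\frac12\log3$. Averaging over $\Sigma$ gives
$$E[\lambda_Y-n_Y]^++\epsilon_Y\le c_0+\tfrac12\log3,\qquad E[n_Z-\lambda_Z]^++\epsilon_Z\le\tfrac12\log3.\tag{D1}$$

It remains to account for rounding the levels. For a fixed value of $\Sigma$, the integrands of $F_1,F_2,F_3$ are obtained by replacing $a,b,e$ in (3.1) with the corresponding indicators.

- Raising $\lambda_Y$ past $\tau$ increases them by $\beta+\rho$, by $(\alpha+\beta)1\{\tau>\lambda_Z\}$, and by $\beta+\rho+\alpha1\{\tau>\lambda_Z\}$.
- Raising $\lambda_Z$ past $\tau$ decreases them by $0$, by $(\alpha+\beta)1\{\tau\le\lambda_Y\}$, and by $\beta+\alpha1\{\tau\le\lambda_Y\}$.

All six amounts lie in $[0,1]$. Rounding thus lowers $F_1$ by at most $E[\lambda_Y-n_Y]^+$. It lowers $F_2$ and $F_3$ by at most $E[\lambda_Y-n_Y]^++E[n_Z-\lambda_Z]^+$.

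Finally, $c_0+\frac12\log3<1.05$ and $c_0+\log3<1.84$. By (D1), Lemma 2 and Theorem 1, every pair with
$$0\le R_e\le R\le F_1-1.05,\qquad R_e\le\big[\min\{F_2,F_3\}-1.84\big]^+$$
is achievable, where the $F_j$ are now computed at the levels (3.5). Together with the pair $(0,0)$, this proves both achievability claims of Theorem 4. ∎

## Appendix E: Proof of Proposition 1

The idea is to exploit temporal correlation without knowing the states, as in blind interference alignment [16].

Let $Q=1$ and $d=2$. The bit reaches nobody in state 0, only the receiver in state 1, and only the eavesdropper in state 2. For small $p>0$, let
$$K(0,0)=1-2p,\quad K(0,1)=K(0,2)=p,\quad K(1,0)=1,\quad K(2,0)=K(2,2)=\tfrac12.$$
The stationary law is $(1,p,2p)/(1+3p)$.

For a single triple of shares and constants $e=a>0$ and $b>0$, the program has the value
$$\max_{\alpha+\beta+\rho=1}\min\{a-a\alpha,\ a-a\rho,\ a-b\beta\}=\frac{a(a+b)}{a+2b}.\tag{E1}$$
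It is attained when $a\alpha=a\rho=b\beta$. Changing $a,b,e$ by $O(p^2)$ changes the value by $O(p^2)$.

*The program.* For $\tilde s=0$ we have $a=e=p+O(p^2)$ and $b=\frac32p+O(p^2)$. The other delayed states have probability $O(p)$ and $a\le p$, so they add at most $O(p^2)$ to each $F_j$. By (E1),
$$\max_{\alpha,\beta,\rho}\min\{F_1,F_2,F_3\}\le\tfrac58p+O(p^2).$$

*A better code.* Send each bit three times in a row. The consecutive triples of states form an irreducible aperiodic chain on their support, and the transmitter knows them with a delay of two triples. A party obtains the bit if it obtains any copy. This is again a layered erasure channel with one layer.

The receiver obtains the bit with probability $3p+O(p^2)$. The eavesdropper obtains it if the triple starts in state 2 or enters that state later. This has probability $2p+p+p+O(p^2)$. Both obtain it with probability $O(p^2)$.

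Apply the direct part of Theorem 3, which does not require (C), with shares that ignore the delayed state. By (E1) with $a=3p$ and $b=4p$, the secrecy rate is $\frac{21}{11}p+O(p^2)$ per triple. Hence
$$C_s\ge\tfrac7{11}p+O(p^2).$$
Since $\frac7{11}>\frac58$, the proposition holds for all sufficiently small $p$. ∎
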